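# Size-Independent Limits of Open Multi-Agent Systems on Switching Graphs and Near-Optimality of Multi-Stage Proportional Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately agents can track the average of their inputs when a fraction $\rho$ of them may join or leave at each step and the guarantee must not depend on their number. Inputs lie in $[0,1]$, errors are averaged over the agents, and the graphs are undirected, have bounded degree and switch arbitrarily within a given class. We optimize over all protocols that communicate across a bounded number of hops per step, allowing identifiers, randomness and unlimited memory. For networks of well-connected cells of comparable size, arranged along any connected bounded-degree graph, an explicit variational quantity gives the optimal worst-case error up to a logarithmic factor. A tuned cascade of proportional consensus filters is optimal up to this factor. For graphs with Cheeger constant at least $\Phi$, with $\Phi$ small, the optimal error has exact order $\min\{1,(\rho/\Phi^2)\ln(e+\Phi^2/\rho)\}$. Averaging thus fails at churn of order $\Phi^2$, although information spreads at rate $\Phi$. The lower bounds use networks whose size is exponential in the relevant time scale.

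## I. Introduction

A multi-agent system is *open* when agents join and leave while it runs, as in peer-to-peer networks, vehicle fleets and populations of smart appliances. In a large open system someone leaves at almost every step, often without notice, so algorithms get no quiet interval in which to converge. Guarantees should then depend on the fraction of agents that changes at each step, called the *churn*, and should not deteriorate as the population grows.

Franceschelli and Frasca [1] formalized the second requirement through a stability radius normalized by the number of agents. They bounded this radius for contractive dynamics and applied the bound to dynamic consensus, in which each agent estimates the current average of all inputs [2]. Their algorithm, Open Proportional Dynamic Consensus (OPDC), adapts the proportional filter of [3]; a similar device appears in [4]. It forgets departed agents at the price of a steady-state error, and the radius in [1] measures the distance from this biased equilibrium. Alternatives include cascades of filters [5], accelerated cascades [6], open ADMM [7] and sum-preserving schemes [8], [9]. How much can these, or any other algorithm, gain while churn persists?

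Known lower bounds leave this question open. Those of Monnoyer de Galland and Hendrickx [10] cover all algorithms, but they concern independent random inputs and vanish as the network grows. They rest on the delay with which information arrives, as do the bounds for switching graphs in [11], [12]. Olshevsky and Tsitsiklis [13] showed that averaging is quadratically slower than communication on a line, but only for smooth updates of one scalar. More memory is known to help on fixed graphs [14], and on switching graphs when the running time may depend on the number of agents [15], [16].

The contribution of this paper is to show that, for size-independent guarantees on switching graphs, these additional resources give almost no advantage. Constants below depend only on the degree bound and on the number of hops per step.

1. For networks of cells arranged along a graph $\Gamma$, the disagreement of proportional consensus on $\Gamma$ is, up to a constant, a lower bound on the worst-case error of *every* protocol (Theorem III.5).
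2. For every such $\Gamma$, the optimal error lies between $c\Psi$ and $C\Psi\ln(1/\Psi)$. Here $\Psi$ is the largest variance of a $[0,1]$-valued function on $\Gamma$ with Dirichlet energy at most $\rho$. A cascade of OPDC filters attains the upper bound, and OPDC itself has error at most $C\sqrt\Psi$ (Theorem IV.3).
3. For graphs with Cheeger constant at least $\Phi$, with $\Phi$ small, the bounds match up to constants. Even without churn, reaching a small error $\delta$ on switching networks of all sizes takes $\Theta(\Phi^{-2}\ln(1/\delta))$ steps (Theorem V.1).

The obstruction is that agents cannot learn the relative populations of different regions. On a fixed undirected graph they could do so by counting the links between two regions from both sides. We let the two ends of each such link move together into one of the regions. The frequencies of these moves are chosen so that each region then observes the same statistics, whatever the populations are.

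To our knowledge this construction is new. Arguments by indistinguishable local views are classical [17], [18]. The quantity $\Psi$ encodes a weak Poincaré inequality [19], the dyadic truncation in Lemma III.8 is standard [20], and the cascade is due to Franceschelli and Gasparri [5].

*Structure of the paper.* Section II defines networks, protocols and the optimal radius. Section III proves the lower bounds. Section IV analyzes the cascade and derives the main theorem. Section V treats lattices and networks with a given Cheeger constant, and Section VI concludes.

## II. Open networks and protocols

At time $k\ge0$ the agents form a finite nonempty set $V_k\subset\mathbb Z$ of size $n_k$. They interact over a simple undirected graph $G_k$ with Laplacian $L_k$ and neighbor sets $N_k^v$, and they hold inputs $u_k\in[0,1]^{V_k}$. As in [1], the remaining, arriving and departing agents are
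$$R_k=V_k\cap V_{k+1},\qquad A_k=V_{k+1}\setminus V_k,\qquad D_k=V_k\setminus V_{k+1}.$$
Labels are not reused.

We fix a degree bound $\Delta\ge4$ and a communication range $B\ge1$. The letters $c,C$ denote positive constants that depend only on $\Delta$ and $B$.

For vectors on a finite set $V$, let $\bar z$ be the mean of the entries of $z$, let $z\circ w$ be the entrywise product, and let $\langle z,w\rangle=\overline{z\circ w}$. Variances and covariances refer to the uniform distribution on $V$. We write
$$\operatorname{dev}(z)=\overline{|z-\bar z|}=2\max_{\varphi\in[0,1]^V}\operatorname{cov}(\varphi,z),\tag{1}$$
where the indicator of $\{z>\bar z\}$ attains the maximum. The energy of $z$ on a graph $G$ with node set $V$ is
$$\mathcal E_G(z)=\langle z,L_Gz\rangle=\frac1{|V|}\sum_{\{v,w\}\text{ edge}}(z^v-z^w)^2 .$$

**Definition II.1 (Churn).** A network $\{G_k,u_k\}$ has churn at most $\rho\in(0,1]$ if, for all $k$,
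$$|A_k|+|D_k|+\sum_{v\in R_k}|u^v_{k+1}-u^v_k|\le\rho\, n_k .$$
It is *closed* if $V_k$ and $u_k$ are constant. The edges of a closed network may still switch.

**Definition II.2 (Protocol).** Each agent has a state in an arbitrary measurable space, blank when the agent first appears. Its *record* consists of its label, input and state. Its *view* at time $k$ is the rooted subgraph of $G_k$ induced by the agents within distance $B$, together with their records. A protocol is a measurable rule that computes an estimate $y_k^v$ and the next state from the view, from $k$ and $n_k$, and from a shared random seed $\omega$.

The network is chosen independently of $\omega$. The definition allows private coins, degree-dependent weights and initialization from neighbors. Departures are not announced.

**Definition II.3 (Optimal radius).** The error at time $k$ is $e_k=n_k^{-1}\sum_{v\in V_k}|y_k^v-\bar u_k|$. For a class $\mathcal G$ of graphs, the optimal radius is
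$$R^*(\mathcal G,\rho)=\inf_{\text{protocols}}\ \sup_{\text{networks}}\ \limsup_{k\to\infty}\mathbb E\,e_k,$$
where the supremum is over networks of any size with churn at most $\rho$ and all $G_k\in\mathcal G$.

For estimates in $[0,1]$, the normalized Euclidean distance $\|y_k-\bar u_k\mathbf 1\|/\sqrt{n_k}$ used in [1] lies between $e_k$ and $\sqrt{e_k}$. Our lower bounds therefore apply to it too.

The upper bounds use the following deterministic protocol. It communicates over one hop and ignores labels, time and size.

**Dynamics 1 ($m$-stage OPDC).** Let $\alpha\in(0,1/2)$, $\varepsilon=(1-\alpha)/(2\Delta)$ and $x_k^{0}=u_k$. A new agent sets all its stages equal to its input. For $v\in R_k$ and $l=1,\dots,m$,
$$x^{l,v}_{k+1}=x_k^{l,v}-\alpha\,(x_k^{l,v}-x_k^{l-1,v})-\varepsilon\sum_{w\in N_k^v}(x_k^{l,v}-x_k^{l,w}).$$
The estimate is $y_k=x_k^m$.

For $m=1$ this is the OPDC of [1].

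## III. Limits of open multi-agent systems

We proceed in three steps: we describe networks by their large-scale shape, we construct networks of the same shape that agents cannot tell apart, and we estimate how much their averages can differ.

### A. Shapes and their profile

Let $\Gamma$ be a connected graph on $\{1,\dots,N\}$, with $N\ge2$ and degrees $d_j\le\Delta$. Put
$$\nu=\frac1{18\,\Delta\,4^B},\qquad \kappa=(3\cdot2^{B-1}-2)\,\nu\le\frac1{24\Delta},\qquad W=I-\kappa L_\Gamma .$$
The matrix $W$ is symmetric and stochastic, with spectrum in $[0,1]$. For a set $S$ of nodes of $\Gamma$, let $\mu(S)=|S|/N$.

**Definition III.1 (Shape).** A graph with $n$ nodes and degrees at most $\Delta$ *has shape* $\Gamma$ if its nodes can be partitioned into cells $C_1,\dots,C_N$ such that:

1. $n/(2N)\le|C_j|\le 2n/N$;
2. each cell is a single node or induces a graph with algebraic connectivity at least $1/6$;
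3. cells adjacent in $\Gamma$ are joined by at least $\nu n/N$ pairwise disjoint edges, and other distinct cells are not joined.

We denote the class of these graphs by $\mathcal G_\Gamma$.

The class contains $\Gamma$ itself. One may think of $\Gamma$ as a map of regions populated by mobile agents. As in [1], our assumptions concern each $G_k$ separately, so the partition may change with time.

**Definition III.2 (Profile).** The profile of $\Gamma$ is
$$\Psi=\Psi_\Gamma(\rho)=\max\{\operatorname{var}(f):\ f\in[0,1]^N,\ \mathcal E_\Gamma(f)\le\rho\}.$$

The profile satisfies
$$\frac{\rho}{2\Delta}\le\Psi\le\frac14,\qquad \operatorname{var}(f)\le\Psi\Big(1+\frac{\mathcal E_\Gamma(f)}{\rho}\Big)\quad\text{for all } f\in[0,1]^N.\tag{2}$$
For the first inequality, take $|S|=\lfloor N/2\rfloor$ and $f=\sqrt{\rho/(\Delta\mu(S))}\,\mathbf 1_S$. For the last, scale $f$ down until its energy is at most $\rho$.

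### B. Indistinguishable networks

We need two facts about uniformly random cubic graphs of large even order. Their second adjacency eigenvalue is at most $2\sqrt2+o(1)$ with probability tending to one [21]. Their girth exceeds any fixed number with probability bounded away from zero [22]. Since $3-2\sqrt2>1/6$, every sufficiently large even order admits a cubic graph with algebraic connectivity at least $1/6$ and girth greater than $4B+1$. We call such a graph *good*.

Fix $\tau\ge0$, a vector $b\in[0,1]^N$, rational vectors $p_0,\dots,p_\tau\in[0,1]^N$, and a rational $g\in[\frac12,\frac32]^N$ with $\bar g=1$. Define the population densities backwards in time by
$$h_t=W^{\tau+1-t}g,\qquad t=0,\dots,\tau+1.$$
They lie in $[\frac12,\frac32]^N$ and have mean one. Let $M$ be a large integer such that all the numbers $Mh_t(j)/2$, $\nu Mh_t(j)$ and $Mp_t(j)h_t(j)$ are integers, and let $n=NM$. We construct $\tau+1$ consecutive steps of a random network, called a *phase*.

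*Frames.* For $0\le t\le\tau$, the frame $F_t$ is a deterministic graph on $n$ *seats*. Its cell $j$ is a good graph on $Mh_t(j)$ seats. For each ordered pair $(i,j)$ of adjacent cells we add $\nu Mh_{t+1}(j)$ links between them, and say that these links have *destination* $j$.

The endpoints of the links are called *ports*. Within each cell we choose them at mutual distance greater than $2B$. This is possible: a cell needs at most $3\Delta\nu M=M/(6\cdot4^B)$ ports, it has at least $M/2$ seats, and each chosen port excludes fewer than $3\cdot4^B$ seats. The frame has degrees at most $4$ and shape $\Gamma$.

The *zone* of a port consists of the $3\cdot2^{B-1}-2$ seats of its cell within distance $B-1$ of it. Zones are disjoint. The seats in both zones of a link receive the destination of that link. Every other seat has its own cell as destination.

**Lemma III.3 (Local statistics).** Exactly $Mh_{t+1}(j)$ seats of $F_t$ have destination $j$. Choose one uniformly, take its ball of radius $B$, and tag each seat with its cell. Up to isomorphism, this rooted tagged graph has a law $\mathcal B_j$ that does not depend on $g$, $t$ or $M$. Its root lies in cell $i$ with probability $W_{ji}$.

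*Proof.* Since $h_t=Wh_{t+1}$, the number of seats of cell $j$ outside all zones is
$$Mh_t(j)-\kappa M\sum_{i\sim j}\big(h_{t+1}(i)+h_{t+1}(j)\big)=(1-2\kappa d_j)\,Mh_{t+1}(j).$$
For each neighbor $i$ of $j$, the links between $i$ and $j$ with destination $j$ contribute $\kappa Mh_{t+1}(j)$ seats in each of the two cells. The total is $Mh_{t+1}(j)$, and the proportions $1-2\kappa d_j$ and $\kappa$ do not depend on $g$, $t$ or $M$.

The ball of a seat outside all zones is a cubic tree of depth $B$ inside its cell. The ball of a seat in a zone lies in the two cubic trees of depth $2B$ around the ports of its link, and contains no other port. It is therefore determined by the two cells, the side of the link, and the distance to the port. This distance has the same distribution in every zone. ∎

*Occupants.* The phase starts with $n$ *old* agents, whose inputs are zero and whose states are arbitrary functions of $\omega$. Fix disjoint sets $\Lambda_0,\dots,\Lambda_\tau$, each of $n$ unused labels. For each level $t$, draw the following uniformly and independently:

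- A ranking of the seats of each cell $j$ of $F_t$. The first $Mp_t(j)h_t(j)$ seats are *marked*.
- A bijection from the seats of $F_t$ to $\Lambda_t$.
- If $t\ge1$, for each $j$, a bijection from cell $j$ of $F_t$ to the seats of $F_{t-1}$ with destination $j$. It gives each seat a *predecessor*.
- If $t=0$, a bijection from the seats to the old agents.

An unmarked seat is taken by the occupant of its predecessor, or by its old agent if $t=0$. If the seat is marked, that agent leaves instead. The seat then goes to a newcomer with the assigned label and with input $b(j)$, where $j$ is the cell of the seat.

The population is always $n$, and no agent changes its input. The number of arrivals plus departures on entering level $t\ge1$ is
$$2n\langle p_t,h_t\rangle\le3\bar p_t\,n.\tag{3}$$

*Ideal views.* Fix a protocol and a seed $\omega$. We define random records and views recursively, making all choices independently.

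- An ideal view of type $(t,j)$ is a ball drawn from $\mathcal B_j$, in which each seat tagged $i$ carries an ideal record of type $(t,i)$.
- An ideal record of type $(t,j)$ is, with probability $p_t(j)$, a newcomer with a uniform label in $\Lambda_t$ and input $b(j)$. Otherwise it is the record of a uniformly chosen old agent if $t=0$. If $t\ge1$, it is the record that the protocol produces from an ideal view of type $(t-1,j)$.

We extend the protocol arbitrarily to views with repeated labels. The laws of the ideal views do not depend on $g$.

**Lemma III.4 (Indistinguishability).** Choose two seats of $F_\tau$ independently, uniformly among those with destinations $j$ and $j'$ respectively. The joint law of their views is within total variation distance $\eta=K/M$ of two independent ideal views of types $(\tau,j)$ and $(\tau,j')$. Here $K$ depends only on $\tau$ and $B$.

*Proof.* Reveal the randomness from level $\tau$ down to level $0$. At level $t$ we hold a list of seats, called centers, whose views are needed. For each seat in their balls, reveal its rank and its assigned label. If it is unmarked, also reveal its predecessor or old agent. The predecessors are the centers of level $t-1$.

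This exploration determines the two views. A ball has at most $5^B$ seats, so the total number of draws is bounded by some $K_1=K_1(\tau,B)$.

The centers of level $t$ are determined by the two initial choices and by later levels. They are thus independent of the randomness of level $t$. As long as the balls at each level are disjoint, the revealed values are uniform draws without replacement from sets of at least $M/2$ elements.

Now run the exploration with replacement, making fresh draws for each ball. By Lemma III.3, this produces two independent ideal views. The two explorations can be coupled to agree until a draw is repeated or two centers of one level lie within distance $2B$. Each pair of draws causes such an event with probability at most $2\cdot25^B/M$. Take $K=2\cdot 25^BK_1^2$. ∎

### C. A lower bound for all protocols

**Theorem III.5 (Proportional consensus bounds every protocol).** Fix a protocol, $b\in[0,1]^N$ and $\tau\ge0$.

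(i) Let $p\in[0,1]^N$ satisfy $3\bar p\le\rho$, and define
$$q_0=0,\qquad q_{t+1}=p\circ b+(\mathbf 1-p)\circ Wq_t .\tag{4}$$
There is a network with graphs in $\mathcal G_\Gamma$ and churn at most $\rho$ on which
$$\limsup_{k\to\infty}\mathbb E\,e_k\ge\operatorname{dev}(q_\tau)/20 .$$
Its size is constant, and no agent changes its input.

(ii) There is a closed network with graphs in $\mathcal G_\Gamma$ on which $\mathbb E\,e_\tau\ge\operatorname{dev}(W^\tau b)/20$.

*Proof.* We may assume that the stated deviations are positive. We may also clip the estimates to $[0,1]$, which does not increase the error.

**Step 1: the average at the end of a phase.** For general $p_0,\dots,p_\tau$, set $q_{-1}=0$ and
$$q_t=p_t\circ b+(\mathbf 1-p_t)\circ Wq_{t-1}.$$
By induction and Lemma III.3, the input in an ideal record of type $(t,j)$ has mean $q_t(j)$. The input at the root of an ideal view of that type has mean $(Wq_t)(j)$.

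A fraction $g(j)/N$ of the seats of $F_\tau$ has destination $j$. Let $\bar u$ be the average input at level $\tau$, and let $a_g=\langle g,Wq_\tau\rangle$. Lemma III.4 gives $|\mathbb E\bar u-a_g|\le\eta$ and $\mathbb E\bar u^2\le a_g^2+\eta$. Hence $\mathbb E|\bar u-a_g|\le\sqrt{3\eta}$.

**Step 2: two populations.** Let $Q_j$ be the law of the estimate computed from an ideal view of type $(\tau,j)$, averaged over $\omega$. It does not depend on $g$. By Step 1, Lemma III.4 and $g\ge\frac12$, the expected error at level $\tau$ is at least
$$\frac1{2N}\sum_j\int|y-a_g|\,dQ_j(y)-\eta-\sqrt{3\eta}.\tag{5}$$

Let $\varphi$ be the indicator of the set where $Wq_\tau$ exceeds its mean. Apply (5) to the densities $\mathbf 1$ and $g=\mathbf 1+(\varphi-\bar\varphi)/2$, with the same $M$. By (1), $a_g-a_{\mathbf 1}=\operatorname{dev}(Wq_\tau)/4$. By the triangle inequality, one of the two phases has expected error at least
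$$\frac1{16}\operatorname{dev}(Wq_\tau)-\eta-\sqrt{3\eta}\ \ge\ \frac{11}{192}\operatorname{dev}(q_\tau)-\eta-\sqrt{3\eta}.$$
Here we used that $\kappa L_\Gamma$ has $\ell^1$ operator norm at most $2\kappa\Delta\le1/12$.

For large $M$ this exceeds $\operatorname{dev}(q_\tau)/20$. The phase is independent of $\omega$, so one of its finitely many realizations satisfies the same bound in expectation over $\omega$ alone.

**Step 3: conclusion.** For (ii), start at time zero with $p_0=\mathbf 1$ and $p_t=0$ for $t\ge1$. Then $q_\tau=W^\tau b$. After the phase, keep the network fixed.

For (i), take $p_0=0$ and $p_t=p$ for $t\ge1$. If $p$ is irrational, replace it by a slightly smaller rational vector; the gap between $11/192$ and $1/20$ absorbs the change. By (3), the churn is at most $\rho$.

Choose $M$ so large that also $\rho n\ge2$. After a phase, replace one agent per step by an agent with input zero, using any graphs of shape $\Gamma$, until all inputs vanish. Then start another phase. The required $M$ does not depend on the states of the old agents, so Step 2 applies to every phase. The error bound therefore holds at infinitely many times. ∎

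For $p=\alpha\mathbf 1$ with $\alpha=\rho/3$, recursion (4) is proportional consensus on $\Gamma$ with inputs $b$ and coupling gain $\varepsilon=(1-\alpha)\kappa$. It converges to the point of interest of [1], namely $x^e=(I+\frac\varepsilon\alpha L_\Gamma)^{-1}b$. Hence
$$R^*(\mathcal G_\Gamma,\rho)\ \ge\ \frac1{20N}\sum_j|x^e(j)-\bar b| .$$
When the gain is comparable to the churn, no protocol can improve on this steady-state error by more than a constant factor.

### D. Persistent sets

Stronger bounds follow by concentrating the churn on a set from which diffusion escapes slowly.

**Definition III.6 (Persistent set).** Let $\tau\ge1$ be an integer. A nonempty set $S$ of nodes of $\Gamma$ is *$\tau$-persistent* if some $\varphi\in[0,1]^N$ satisfies
$$\bar\varphi\le\tfrac12,\qquad \langle\mathbf 1_S,W^t\varphi\rangle\ge\tfrac34\mu(S)\quad\text{for }0\le t<\tau .$$

**Proposition III.7 (Error caused by a persistent set).** If $S$ is $\tau$-persistent, then $R^*(\mathcal G_\Gamma,\rho)\ge\min\{\mu(S),\rho\tau\}/480$.

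*Proof.* Write $\mu=\mu(S)$ and $s=\min\{1/(6\tau),\rho/(3\mu)\}$. Use (4) with $b=\mathbf 1$ and $p=s\mathbf 1_S$. The vector $\tilde q=s\sum_{t<\tau}W^t\mathbf 1_S$ has mean $a=s\tau\mu\ge\min\{\mu,\rho\tau\}/6$.

Since $W$ is nonnegative and $(1-s)^\tau\ge5/6$, we have $\frac56\tilde q\le q_\tau\le\tilde q$ entrywise. Therefore
$$\operatorname{cov}(\varphi,q_\tau)\ge\tfrac56\cdot\tfrac34\,a-\tfrac12\,a=\tfrac18\,a .$$
By (1), $\operatorname{dev}(q_\tau)\ge a/4$. Now apply Theorem III.5(i). ∎

**Lemma III.8 (Existence of persistent sets).** There are $\tau\ge1$ and a $\tau$-persistent set $S$ with $\min\{\mu(S),\rho\tau\}\ge\Psi/96$.

*Proof.* Let $f$ attain $\Psi$, and let $a$ be a median of $f$. One of $(f-a)_+$ and $(a-f)_+$, call it $w$, has $\langle w,w\rangle\ge\Psi/2$. It takes values in $[0,1]$, has energy at most $\rho$, and vanishes on at least half of the nodes.

For $l\ge1$, define
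$$S_l=\{w>2^{-l}\},\qquad \varphi_l=\min\{1,(2^{l+1}w-1)_+\}.$$
Then $\varphi_l=1$ on $S_l$ and $\bar\varphi_l\le\frac12$. Since $w^2\le4\sum_l4^{-l}\mathbf 1_{S_l}$, we have $\sum_l4^{-l}\mu(S_l)\ge\Psi/8$. Indices with $\mu(S_l)<\Psi/8$ contribute at most $\Psi/24$ to this sum, so the others contribute at least $\Psi/12$.

The number $2^{-l-1}\varphi_l(i)$ is the length of $[0,w(i)]\cap[2^{-l-1},2^{-l}]$. Hence
$$\sum_l2^{-l-1}|\varphi_l(i)-\varphi_l(j)|\le|w(i)-w(j)| .$$
Squaring and summing over the edges gives $\sum_l4^{-l}\mathcal E_\Gamma(\varphi_l)\le4\rho$. Consequently some pair $S=S_l$, $\varphi=\varphi_l$ satisfies
$$\mu(S)\ge\Psi/8,\qquad \mathcal E_\Gamma(\varphi)\le48\rho\,\mu(S)/\Psi .$$

For $s\in[0,1]$ we have $(1-s^t)^2\le t(1-s)$. Apply this to the eigenvalues of $W$ and use $\kappa\le1/8$. For $t\le\Psi/(96\rho)$ we obtain
$$\langle\varphi-W^t\varphi,\varphi-W^t\varphi\rangle\le t\kappa\,\mathcal E_\Gamma(\varphi)\le\mu(S)/16 .$$
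By Cauchy–Schwarz, $\langle\mathbf 1_S,W^t\varphi\rangle\ge\frac34\mu(S)$ for these $t$. Take $\tau=\lfloor\Psi/(96\rho)\rfloor+1$. ∎

## IV. Application: Open Proportional Dynamic Consensus

We now bound the error of Dynamics 1. The hypothesis below holds whenever the algebraic connectivity is at least $\lambda$, but it does not require connected graphs.

**Theorem IV.1 (Error of multi-stage OPDC).** Consider a network with degrees at most $\Delta$ and churn at most $\rho$. Assume that, for some $\lambda\in(0,1]$,
$$\mathcal E_{G_k}(z)\ge\lambda\operatorname{var}(z)-\rho\qquad\text{for all }k\text{ and all }z\in[0,1]^{V_k}.\tag{6}$$
Then Dynamics 1 satisfies
$$\limsup_{k\to\infty}e_k\le\Big(\frac{8\Delta\alpha}{\lambda}\Big)^m+\frac{13\,m\rho}{\alpha}.\tag{7}$$
In particular, suppose $\xi=\rho/\lambda<1$ and take $\alpha=\lambda\,\xi^{1/(m+1)}/(8\Delta)$. The bound becomes $(1+104\Delta m)\,\xi^{m/(m+1)}$. This is at most $C\sqrt\xi$ for $m=1$, and at most $C\xi\ln(e/\xi)$ for $m=\lceil\ln(1/\xi)\rceil$.

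*Proof.* Put $P_t=I-L_t/(2\Delta)$ and $\theta=\lambda/(2\Delta)$. For $z\in[0,1]^{V_t}$, let $H_tz\in[0,1]^{V_{t+1}}$ equal $z$ on $R_t$ and $u_{t+1}$ on $A_t$.

**Step 1: one change of population.** The uniform distributions on $V_t$ and $V_{t+1}$ are at total variation distance
$$\frac{\max\{|A_t|,|D_t|\}}{\max\{n_t,n_{t+1}\}}\le\rho .$$
Consider $[0,1]$-valued vectors on $V_t$ and on $V_{t+1}$ that agree on $R_t$. Their means differ by at most $\rho$, and their variances and covariances by at most $3\rho$. Allowing also for changes of input gives $|\bar u_{t+1}-\bar u_t|\le2\rho$.

The matrix $P_t$ is symmetric and stochastic, with spectrum in $[0,1]$. Thus $P_t^2\preceq P_t$, and (6) gives
$$\operatorname{var}(P_tz)\le\operatorname{var}(z)-\frac{\mathcal E_{G_t}(z)}{2\Delta}\le(1-\theta)\operatorname{var}(z)+\rho.\tag{8}$$

**Step 2: one averaging trajectory.** Let $z_{k-\sigma}=u_{k-\sigma}$ and $z_{t+1}=H_tU_tz_t$, where each $U_t$ is $P_t$ or $I$. Suppose that $J$ of the $\sigma$ steps use $P_t$; call these the mixing steps. We claim that
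$$\overline{|z_k-\bar u_k|}\le(1-\theta/2)^J+13\rho\sigma.\tag{9}$$

Let $w_k$ be the indicator of $\{z_k>\bar z_k\}$. Going backwards, let $w_t=U_tw_t'$, where $w_t'$ equals $w_{t+1}$ on $R_t$ and zero on $D_t$. Since $\operatorname{cov}(w_t',U_tz_t)=\operatorname{cov}(w_t,z_t)$, Step 1 shows that $\operatorname{cov}(w_t,z_t)$ changes by at most $3\rho$ per step.

Choose a time $t_*$ with at least $\lfloor J/2\rfloor$ mixing steps on each side. Apply Step 1 and (8) forwards to $z$ and backwards to $w$. The starting variances are at most $1/4$, so
$$\operatorname{var}(z_{t_*})+\operatorname{var}(w_{t_*})\le\tfrac12(1-\theta)^{\lfloor J/2\rfloor}+4\rho\sigma\le(1-\theta/2)^J+4\rho\sigma .$$
Twice a covariance is at most the sum of the two variances. Hence (1) gives
$$\operatorname{dev}(z_k)=2\operatorname{cov}(w_k,z_k)\le2\operatorname{cov}(w_{t_*},z_{t_*})+6\rho\sigma\le(1-\theta/2)^J+10\rho\sigma .$$
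Finally, $|\bar z_k-\bar u_k|\le3\rho\sigma$ by Step 1. This proves (9).

**Step 3: the cascade is a mixture of trajectories.** Dynamics 1 reads
$$x^l_{t+1}=(1-\alpha)H_tP_tx_t^l+\alpha H_tx_t^{l-1},$$
and $H_t$ is affine. Declare the times $k-1,k-2,\dots$ idle with probability $\alpha$ and mixing otherwise, independently. Let $\sigma$ be the number of trials up to and including the $m$-th idle time.

Unrolling the recursion expresses $x_k^m$ as the expectation of a random vector in $[0,1]^{V_k}$. When $\sigma\le k$, this vector is the endpoint of a trajectory from Step 2 with $J=\sigma-m$. By convexity,
$$e_k\le\mathbb E(1-\theta/2)^{\sigma-m}+13\rho\,\mathbb E\sigma+\mathbb P(\sigma>k).$$
The last term tends to zero, uniformly over all networks. Moreover $\mathbb E\sigma=m/\alpha$ and
$$\mathbb E(1-\theta/2)^{\sigma-m}=\Big(\frac{\alpha}{\alpha+(1-\alpha)\theta/2}\Big)^m\le\Big(\frac{4\alpha}\theta\Big)^m .$$
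This proves (7). The remaining statements follow by substitution. ∎

**Lemma IV.2 (From the shape to the network).** Every $G\in\mathcal G_\Gamma$ satisfies (6) with $\lambda=\rho/(K_0\Psi)\le1$, where $K_0=54\Delta/\nu$.

*Proof.* Let $z\in[0,1]^V$ and $\mathcal E=\mathcal E_G(z)$, and let $Z(j)$ be the mean of $z$ on $C_j$. Conditions 2 and 1 of Definition III.1 give, respectively,
$$Y:=\frac1n\sum_j\sum_{v\in C_j}(z^v-Z(j))^2\le6\mathcal E,\qquad \operatorname{var}(z)\le Y+2\operatorname{var}(Z).$$

For an edge joining $v\in C_i$ to $w\in C_j$,
$$(Z(i)-Z(j))^2\le3\big[(Z(i)-z^v)^2+(z^v-z^w)^2+(z^w-Z(j))^2\big].$$
Average this over the edges given by condition 3 and sum over the edges of $\Gamma$. We obtain
$$\mathcal E_\Gamma(Z)\le\frac3\nu(\mathcal E+\Delta Y)\le\frac{21\Delta}{\nu}\,\mathcal E .$$
Using both parts of (2),
$$\operatorname{var}(z)\le2\Psi+\Big(12\Delta+\frac{42\Delta}\nu\Big)\frac{\Psi\mathcal E}\rho\le K_0\Psi\Big(1+\frac{\mathcal E}\rho\Big).$$
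This rearranges to (6), and (2) gives $\lambda\le2\Delta/K_0\le1$. ∎

We can now state the main result.

**Theorem IV.3 (Optimal radius for every shape).** Let $\Gamma$ be any connected graph with at least two nodes and degrees at most $\Delta$. Let $\rho\in(0,1]$ and $\Psi=\Psi_\Gamma(\rho)$. Then
$$10^{-5}\,\Psi\ \le\ R^*(\mathcal G_\Gamma,\rho)\ \le\ C\,\Psi\ln(1/\Psi).$$
The lower bound already holds for networks of constant size in which no agent changes its input. Dynamics 1 attains the upper bound with $O(\ln(1/\Psi))$ stages. With a single stage, its asymptotic error is at most $C\sqrt\Psi$. In both cases the tuning depends only on $\rho,\Psi,\Delta$ and $B$.

*Proof.* The lower bound follows from Proposition III.7 and Lemma III.8, since $480\cdot96<10^5$. For the upper bounds, apply Theorem IV.1 and Lemma IV.2 with $\xi=K_0\Psi$. If $\xi\ge1$, they follow from $e_k\le1$. ∎

**Corollary IV.4 (OPDC succeeds whenever any protocol does).** Fix $\Delta$ and $B$. For any sequence of shapes $\Gamma$ and churn rates $\rho$, the following are equivalent:

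1. some sequence of protocols has worst-case asymptotic error tending to zero;
2. suitably tuned OPDC has this property;
3. $\Psi_\Gamma(\rho)\to0$.

*Proof.* The lower bound gives $1\Rightarrow3$, the single-stage bound gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate. ∎

## V. Examples

### A. Rings and lattices

Let $\Gamma$ be a ring or a torus of side $\ell\ge3$, with degree at most $\Delta$. Its algebraic connectivity is $\lambda_2=2-2\cos(2\pi/\ell)$, so $\Psi\le\rho/\lambda_2$. The functions $f=\frac12+s\cos(2\pi j_1/\ell)$, where $j_1$ is the first coordinate and $0\le s\le\frac12$, show that $\Psi\ge\min\{1/8,\rho/\lambda_2\}$.

The optimal error on this shape therefore tends to zero if and only if $\rho\ell^2\to0$. The lifetime $1/\rho$ of the agents must be large compared with the square of the diameter of the map.

### B. Networks with a given Cheeger constant

The Cheeger constant $\Phi(G)$ is the minimum, over sets $S$ with $0<|S|\le n/2$, of the number of edges leaving $S$ divided by $|S|$. For degrees at most $\Delta$, the algebraic connectivity satisfies [23]
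$$\Phi(G)^2/(2\Delta)\le\lambda_2(G)\le2\Phi(G).\tag{10}$$
Write $\nabla_G(z)=\sum_{\{v,w\}\text{ edge}}|z^v-z^w|$. Summing over level sets shows that $\Phi(G)$ is the largest constant such that
$$\nabla_G(z)\ge\Phi(G)\min_a\sum_v|z^v-a|\qquad\text{for all }z.\tag{11}$$

Let $\mathcal G^\Phi$ be the class of graphs with degrees at most $\Delta$ and Cheeger constant at least $\Phi$. Let $T(\Phi,\delta)$ be the least $k$ for which some protocol has $\mathbb E\,e_k\le\delta$ on every closed network, of any size, with graphs in $\mathcal G^\Phi$.

**Theorem V.1 (Sharp dependence on the Cheeger constant).** Let $0<\Phi\le\Phi_0:=\nu/(1000\Delta)$, and put $F(s)=\min\{1,s\ln(e+1/s)\}$. For all $\rho\in(0,1]$ and $\delta\in(0,10^{-4}]$,
$$c\,F(\rho/\Phi^2)\le R^*(\mathcal G^\Phi,\rho)\le C\,F(\rho/\Phi^2),$$
$$c\,\Phi^{-2}\ln(1/\delta)\le T(\Phi,\delta)\le C\,\Phi^{-2}\ln(1/\delta).$$

*Proof.* **Step 1: upper bounds.** By (10), Theorem IV.1 applies with $\lambda=\Phi^2/(2\Delta)$. Together with $e_k\le1$, it gives the bound on $R^*$. On a closed network, the iteration $y_0=u_0$, $y_{k+1}=P_ky_k$ has $e_k\le(1-\Phi^2/(4\Delta^2))^k$. This gives the bound on $T$.

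**Step 2: a suitable shape.** Let $\ell=\lfloor\Phi_0/\Phi\rfloor$, and let $r\ge1$ be an integer. Take a good cubic graph $X$ whose order is a multiple of $2^{r+3}$. Form $\Gamma$ by replacing each edge of $X$ with a path of $\ell$ edges. We show that $\mathcal G_\Gamma\subset\mathcal G^\Phi$.

By (10), $\Phi(X)\ge1/12$. So for any $z$ on $\Gamma$ there is an $a$ with $\sum_{x\in X}|z(x)-a|\le12\nabla_\Gamma(z)$. Compare each interior node of a path with one endpoint of that path. This gives
$$\sum_{j\in\Gamma}|z(j)-a|\le(36\ell+\ell)\,\nabla_\Gamma(z),$$
so $\Phi(\Gamma)\ge1/(37\ell)$.

Now let $z$ be defined on $G\in\mathcal G_\Gamma$, and let $Z(j)$ be a median of $z$ on $C_j$. By (10) and (11),
$$Y:=\sum_j\sum_{v\in C_j}|z^v-Z(j)|\le12\nabla_G(z).$$
Averaging over the edges between adjacent cells, as in Lemma IV.2, gives
$$\nabla_\Gamma(Z)\le\frac N{\nu n}\big(\nabla_G(z)+\Delta Y\big)\le\frac{13\Delta N}{\nu n}\nabla_G(z).$$
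Consequently
$$\min_a\sum_v|z^v-a|\le Y+\frac{2n}N\,37\ell\,\nabla_\Gamma(Z)\le\frac{1000\Delta\ell}{\nu}\nabla_G(z).$$
By (11), $\Phi(G)\ge\Phi_0/\ell\ge\Phi$.

**Step 3: a persistent set.** Let $S_0$ contain a fraction $2^{-r-3}$ of the nodes of $X$. On $X$, define
$$\varphi(x)=\min\Big\{1,\frac{(r+1-\operatorname{dist}_X(x,S_0))_+}{r}\Big\}.$$
Adjacent values differ by at most $1/r$. A ball of radius $r$ in $X$ has fewer than $3\cdot2^r$ nodes, so the mean of $\varphi$ on $X$ is at most $3/8$.

Extend $\varphi$ to $\Gamma$ by giving the $s$-th node of the path from $x$ to $x'$ the value
$$\varphi(x)+\big(\varphi(x')-\varphi(x)\big)\frac{1-\cos(\pi s/\ell)}2 .$$
The interior values of each path average to $(\varphi(x)+\varphi(x'))/2$. Since $X$ is regular, the mean of $\varphi$ is unchanged. The set $S=\{\varphi=1\}$ contains $S_0$ and all paths incident to it, so $\mu(S)\ge2^{-r-3}$.

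At interior nodes $|L_\Gamma\varphi|\le\pi^2/(2r\ell^2)$, and at nodes of $X$ it is at most $3\pi^2/(4r\ell^2)$. Both are below $8/(r\ell^2)$. Since $W$ is stochastic and $\kappa\le1/8$,
$$\|W^t\varphi-\varphi\|_\infty\le t/(r\ell^2).$$
Thus $S$ is $\tau$-persistent for $\tau=\lfloor r\ell^2/4\rfloor+1$.

**Step 4: lower bounds.** Put $\zeta=\rho\ell^2$. By Proposition III.7,
$$R^*(\mathcal G^\Phi,\rho)\ge R^*(\mathcal G_\Gamma,\rho)\ge\frac1{480}\min\{2^{-r-3},\,r\zeta/4\}.$$
If $\zeta>1/4$, take $r=1$; the minimum is $1/16$. Otherwise take $r=\lfloor\log_4(1/\zeta)\rfloor$. Then $2^{-r}\ge2^r\zeta\ge r\zeta$, so the minimum is at least $r\zeta/8$.

In both cases $R^*\ge cF(\zeta)$. The function $F$ is nondecreasing, and $F(as)\ge aF(s)$ for $a\le1$. Since $\zeta\ge(\Phi_0^2/4)\,\rho/\Phi^2$, the lower bound on $R^*$ follows.

For closed networks, take $r=\lfloor\log_2(1/\delta)\rfloor-9$. For every integer $0\le k\le r\ell^2/4$, persistence and (1) give $\operatorname{dev}(W^k\mathbf 1_S)\ge\mu(S)/2$. By Theorem III.5(ii), every protocol has $\mathbb E\,e_k\ge2^{-r-3}/40>\delta$ on some closed network. Hence $T(\Phi,\delta)>r\ell^2/4$. ∎

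Delay does not explain these bounds. In $\mathcal G^\Phi$, an informed set $S$ reaches at least $\Phi\min\{|S|,n-|S|\}/\Delta$ new agents in each step. In a closed network, a message held by a fraction $\delta$ of the agents therefore reaches all but a fraction $\delta$ in $O(\Phi^{-1}\ln(1/\delta))$ steps. Averaging takes longer by a factor of order $1/\Phi$.

The lower bound on $T$ needs both switching and large networks. On a fixed graph, Chebyshev acceleration [14] averages in $O(\Phi^{-1}\ln(1/\delta))$ steps. On switching graphs, flooding the labeled inputs gives the exact average in $O(\Phi^{-1}\ln n)$ steps. Any network that forces order $\Phi^{-2}$ steps on all protocols must thus have size exponential in $1/\Phi$.

Finally, the logarithm in Theorem IV.3 cannot be removed for all shapes. With $\ell=1$, the shapes above have $\Psi\le6\rho$, while $R^*(\mathcal G_\Gamma,\rho)\ge c\rho\ln(1/\rho)$ for small $\rho$.

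## VI. Conclusions

We characterized the best size-independent accuracy of dynamic consensus in open networks with switching, undirected, bounded-degree graphs. The characterization is tight up to a logarithm for every shape, and up to constants when only a small lower bound on the Cheeger constant is known. On these classes the contractive algorithm of [1] achieves vanishing error whenever any protocol does, and a short cascade of its copies is optimal up to the same factors.

Three questions remain open. The first is the optimal error when the number of agents is bounded, where flooding competes with diffusion. The second is which shapes require the logarithm. The third is whether the bounds can be attained without knowing the churn and the profile.
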